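\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\scp}[2]{\langle{#1},{#2}\rangle}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\prox}{prox}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}

\title{The Exact Convergence Threshold of the Chambolle--Pock Method\\ under Adjoint Mismatch}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In tomographic applications of the primal-dual method of Chambolle and Pock, the adjoint of the forward operator $A$ is frequently replaced by another operator $V^*$. Lorenz and Schneppe proved that the resulting iteration converges linearly for particular stepsizes, provided that it has a fixed point and the moduli of strong convexity satisfy $\gamma_G\gamma_{F^*}>2\norm{A-V}^2$.

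We determine the exact threshold for every pair $(A,V)$. It is $\mu^2=\frac14\min_{t>0}\norm{tA-t^{-1}V}^2$. If $\gamma_G\gamma_{F^*}>\mu^2$, there is a unique fixed point, and the method converges linearly for all stepsizes with $\tau\sigma\norm{A}\norm{V}\le1$. This rule uses neither the moduli nor the size of the mismatch, and its constant is sharp. At the threshold, with a strict stepsize bound, the method converges weakly whenever it has a fixed point. Below the threshold, a single problem makes it diverge for all constant parameters. With tuned parameters, the linear rate is within a factor two of the best rate of any first-order span method. The characterization extends to partial strong convexity and covers total variation tomography without smoothing.
\end{abstract}

\section{Introduction}

Variational approaches to inverse problems lead to problems of the form
\[
\min_{x\in X}F(Ax)+G(x),
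\]
where $A:X\to Y$ is a bounded linear operator between real Hilbert spaces and $F$, $G$ are proper, convex and lower semicontinuous. With the Fenchel conjugate $F^*$ one passes to the saddle point problem
\begin{equation}\label{eq:saddle}
\min_{x\in X}\max_{y\in Y}\;G(x)+\scp{Ax}{y}-F^*(y).
\end{equation}
The method of Chambolle and Pock~\cite{CP} solves it with one application of $A$ and one of $A^*$ per step. For stepsizes with $\tau\sigma\norm{A}^2<1$ it converges weakly whenever a saddle point exists, and for strongly convex $G$ and $F^*$ it achieves a linear rate.

In computerized tomography, projection and backprojection often come from different discretizations~\cite{ZG,DHHR}. The method then runs with $V^*$ in place of $A^*$, for some other bounded linear operator $V:X\to Y$:
\begin{equation}\label{eq:cpmm}
\begin{split}
x^{i+1}&=\prox_{\tau G}(x^i-\tau V^*y^i),\\
\bar x^{i+1}&=x^{i+1}+\omega(x^{i+1}-x^i),\\
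y^{i+1}&=\prox_{\sigma F^*}(y^i+\sigma A\bar x^{i+1}).
\end{split}
\end{equation}
Lorenz and Schneppe~\cite[Theorem~3.2]{LS} studied this iteration for $\gamma_G$-strongly convex $G$ and $\gamma_{F^*}$-strongly convex $F^*$. Assuming that a fixed point exists and that
\begin{equation}\label{eq:LS}
\gamma_G\gamma_{F^*}>2\norm{A-V}^2,
\end{equation}
they constructed parameters $\tau,\sigma,\omega$ that give linear convergence. Naldi and Schneppe~\cite{NS} later showed that $\gamma_G\gamma_{F^*}>\frac14\norm{A-V}^2$ guarantees a unique fixed point, and that existence may fail in the case of equality. Their convergence results concern the primal-dual Douglas--Rachford method, which solves a linear system in each step. Other splitting methods are analyzed in~\cite{CCPS,CPR,PR}. There the mismatch sits in the gradient of a smooth term rather than in the primal-dual coupling. The nonmonotone theory of the Chambolle--Pock method in~\cite{ELP} uses the exact adjoint.

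This paper gives a condition for the convergence of~\eqref{eq:cpmm} which is necessary and sufficient for each individual pair $(A,V)$. We always assume $A\neq0$ and $V\ne0$, and we define numbers $0\le\mu\le L$ by
\begin{equation}\label{eq:mu}
\mu^2=\mu(A,V)^2:=\sup_{\norm x\le1,\ \norm y\le1}\big(-\scp{Ax}{y}\scp{Vx}{y}\big),\qquad L^2:=\norm A\norm V.
\end{equation}
Corollary~\ref{cor:mu} will show that
\begin{equation}\label{eq:mu-formulas}
\mu^2=\frac14\min_{t>0}\norm{tA-t^{-1}V}^2=\frac12\sup_{\norm x\le1}\big(\norm{Ax}\norm{Vx}-\scp{Ax}{Vx}\big).
\end{equation}
Let $\cC(\gamma_G,\gamma_{F^*})$ be the class of all problems $(G,F^*)$ that are strongly convex with moduli $\gamma_G$ and $\gamma_{F^*}$, where modulus zero means convexity. We write $u^i=(x^i,y^i)$.

\begin{theorem}\label{thm:main}
Let $\gamma_G,\gamma_{F^*}\ge0$ and $\gamma:=\sqrt{\gamma_G\gamma_{F^*}}$.
\begin{enumerate}[(a)]
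\item If $\gamma>\mu$, then~\eqref{eq:cpmm} has exactly one fixed point $\hat u$ for each problem in $\cC(\gamma_G,\gamma_{F^*})$. For $\omega=1$, all $\tau,\sigma>0$ with $\tau\sigma\norm A\norm V\le1$ and every $u^0$, we have $\norm{u^N-\hat u}^2=\bigO(\rho^N)$, where $\rho=\max\{\frac12,\frac1{1+2\nu}\}$ and
\begin{equation}\label{eq:nu}
\nu:=\tfrac12\Big(\tau\gamma_G+\sigma\gamma_{F^*}-\sqrt{(\tau\gamma_G-\sigma\gamma_{F^*})^2+4\tau\sigma\mu^2}\Big)>0.
\end{equation}
\item If $\gamma=\mu$, $\omega=1$ and $\tau\sigma\norm A\norm V<1$, then the iterates converge weakly to a fixed point for each problem in $\cC(\gamma_G,\gamma_{F^*})$ that has one.
\item If $\gamma<\mu$, then $\cC(\gamma_G,\gamma_{F^*})$ contains a problem without a fixed point. It also contains a problem with a unique fixed point such that, for all $\tau,\sigma>0$ and $\omega\in\RR$, some sequence of iterates grows geometrically.
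\end{enumerate}
\end{theorem}

Since $\mu^2\le\frac14\norm{A-V}^2$, the threshold is at least eight times smaller than the one in~\eqref{eq:LS}. The stepsizes and the rate are sharp in the following senses.
\begin{itemize}
\item The rate in (a) is exact to first order in $\nu$ for every pair with $\mu>0$ (Theorem~\ref{thm:rate-sharp}).
\item The constant $1$ in the stepsize rule cannot be increased (Theorem~\ref{thm:step-sharp}). Without mismatch, by contrast, $\tau\sigma\norm A^2<\frac43$ suffices, see~\cite{BUG}.
\item Tuned parameters give the rate $\rho_*=(\sqrt{1+\kappa^2}-\kappa)^2$ with $\kappa=(\gamma-\mu)/L$ (Corollary~\ref{cor:tuned}). No span method has a worst-case rate below $\rho_*^2$ (Theorem~\ref{thm:lower}).
\end{itemize}

\begin{example}
By~\eqref{eq:mu-formulas}, $\mu=0$ holds exactly if $V$ is a positive multiple of $A$, however large $\norm{A-V}$ may be. For every other pair, Theorem~\ref{thm:main}(c) produces divergence as soon as one of the two moduli vanishes. Two such pairs appear as counterexamples in~\cite{LS}. For $A=I$ and $V=-\alpha I$ with $\alpha>0$ we get $\mu^2=\alpha$. For $A=(1\ \ 1)$ and $V=(1\ \ {-1})$ we get $\mu^2=1$, while~\eqref{eq:LS} asks for $\gamma_G\gamma_{F^*}>8$.
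\end{example}

The number $\mu$ also controls the bias caused by the mismatch. The bound in~\cite[Theorem~1.2]{LS} involves the mismatched dual limit $\hat y$. The next one involves only the true solution.

\begin{theorem}\label{thm:error}
Let $(G,F^*)\in\cC(\gamma_G,\gamma_{F^*})$ with $\gamma>\mu$. The saddle point $(x^*,y^*)$ of~\eqref{eq:saddle} and the fixed point $(\hat x,\hat y)$ of~\eqref{eq:cpmm} satisfy
\[
\norm{\hat x-x^*}\le\frac{\gamma_{F^*}}{\gamma^2-\mu^2}\,\norm{(A-V)^*y^*}.
\]
\end{theorem}
\begin{proof}
We have $-A^*y^*\in\partial G(x^*)$, $-V^*\hat y\in\partial G(\hat x)$, $Ax^*\in\partial F^*(y^*)$ and $A\hat x\in\partial F^*(\hat y)$. For $x=\hat x-x^*$ and $y=\hat y-y^*$, strong monotonicity gives
\[
\gamma_G\norm x^2\le-\scp{Vx}{y}+\scp{(A-V)^*y^*}{x},\qquad\gamma_{F^*}\norm y^2\le\scp{Ax}{y}.
\]
The second inequality and~\eqref{eq:mu} imply $-\scp{Vx}{y}\le\mu^2\norm x^2/\gamma_{F^*}$, which is trivial if $y=0$. Insert this into the first inequality and apply Cauchy--Schwarz.
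\end{proof}

The proof of Theorem~\ref{thm:main} has two main steps. First, if $\gamma\ge\mu$, the fixed point inclusion becomes monotone once $(A,V)$ is replaced by $(tA,t^{-1}V)$ for a suitable $t$. This replacement only rescales the dual iterates. Such weights go back to Rosen~\cite{Rosen}, and their existence is a form of the S-lemma~\cite{PT}, akin to the exactness of diagonal scaling in~\cite{Doyle}.

Second, the stepsizes have to be freed from the unknown $t$. The energy of~\cite{CP}, evaluated at $(x^{i+1},y^i)$, yields convergence if $\tau\sigma\norm{tA}^2\le1$. We show that $(y^i,\bar x^i)$ obeys a recursion of the same type with the roles of the two operators exchanged. This yields a second energy, which works if $\tau\sigma\norm{t^{-1}V}^2\le1$. If $\tau\sigma\norm A\norm V\le1$, one of the two conditions holds, whatever the value of $t$. The second energy uses monotonicity between consecutive iterates, in the spirit of the multipliers in~\cite{LRP}. For exact adjoints and affine proximal maps, related changes in the order of the updates appear in~\cite{YY}.

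Section~\ref{sec:prelim} carries out these two steps, and Section~\ref{sec:rates} derives the convergence theorems. Section~\ref{sec:examples} contains the examples that establish sharpness and an application to tomography. We conclude in Section~\ref{sec:conclusion}.

For a bounded, self-adjoint, positive semidefinite operator $T$ we write $T\ge0$ and $\norm x_T^2=\scp{Tx}{x}$. The indicator function of a set $M$ is $I_M$. For any sequence $(z^i)$ we put $\bar z^i=(1+\omega)z^i-\omega z^{i-1}$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Subdifferential reformulation}

We allow operator-valued moduli, similar to the partial strong convexity of~\cite{VP}. Given $\Gamma_G\ge0$ on $X$ and $\Gamma_{F^*}\ge0$ on $Y$, let $\cC(\Gamma_G,\Gamma_{F^*})$ be the class of all pairs $(G,F^*)$ of proper, lower semicontinuous functions such that $G-\frac12\norm\cdot_{\Gamma_G}^2$ and $F^*-\frac12\norm\cdot^2_{\Gamma_{F^*}}$ are convex. The operators $\partial G-\Gamma_G$ and $\partial F^*-\Gamma_{F^*}$ are then maximally monotone.

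For all $\tau,\sigma>0$ and $\omega\in\RR$, the fixed points of~\eqref{eq:cpmm} are the zeros of
\begin{equation}\label{eq:H}
H(x,y)=\begin{pmatrix}\partial G(x)+V^*y\\ \partial F^*(y)-Ax\end{pmatrix}
=\begin{pmatrix}(\partial G-\Gamma_G)(x)\\(\partial F^*-\Gamma_{F^*})(y)\end{pmatrix}
+\begin{pmatrix}\Gamma_G&V^*\\-A&\Gamma_{F^*}\end{pmatrix}\begin{pmatrix}x\\y\end{pmatrix}.
\end{equation}
Let $\hat u=(\hat x,\hat y)$ be a fixed point. The errors $\xi^i=x^i-\hat x$ and $\eta^i=y^i-\hat y$ satisfy, for $i\ge0$,
\begin{align}
\tfrac1\tau(\xi^{i+1}-\xi^i)+p^{i+1}+V^*\eta^i&=0,& p^{i+1}-V^*\hat y&\in\partial G(x^{i+1}),\label{eq:err-x}\\
\tfrac1\sigma(\eta^{i+1}-\eta^i)+q^{i+1}-A\bar\xi^{i+1}&=0,& q^{i+1}+A\hat x&\in\partial F^*(y^{i+1}).\label{eq:err-y}
\end{align}
With $\pi^i=p^i-\Gamma_G\xi^i$, monotonicity gives, for $i\ge1$,
\begin{equation}\label{eq:mono}
\scp{\pi^i}{\xi^i}\ge0,\qquad\scp{\pi^{i+1}-\pi^i}{\xi^{i+1}-\xi^i}\ge0,\qquad\scp{q^i}{\eta^i}\ge\norm{\eta^i}^2_{\Gamma_{F^*}}.
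\end{equation}

We use four standard facts from~\cite{BC}.
\begin{enumerate}[(F1)]
\item The sum of a maximally monotone operator and a monotone bounded linear operator is maximally monotone.
\item A maximally monotone operator $T$ has a zero if $\inf_{h\in T(u)}\norm h\to\infty$ as $\norm u\to\infty$. In particular, it has exactly one zero if it is strongly monotone.
\item If $T$ is maximally monotone, $h^n\in T(u^n)$, $u^n\rightharpoonup u$ and $h^n\to0$, then $0\in T(u)$.
\item (Opial's lemma.) If $\norm{u^n-\hat u}$ converges for each $\hat u$ in a nonempty set $Z$, and all weak sequential cluster points of $(u^n)$ lie in $Z$, then $(u^n)$ converges weakly to a point of $Z$.
\end{enumerate}

\subsection{Rescaling and the size of the mismatch}

The iteration does not distinguish between $(A,V)$ and $(tA,t^{-1}V)$.

\begin{lemma}\label{lem:rescale}
Let $(G,F^*)\in\cC(\Gamma_G,\Gamma_{F^*})$, $t>0$ and $F_t^*(y)=t^2F^*(y/t)$. Then $(G,F_t^*)\in\cC(\Gamma_G,\Gamma_{F^*})$. A sequence $(x^i,y^i)$ satisfies~\eqref{eq:cpmm} if and only if $(x^i,ty^i)$ satisfies~\eqref{eq:cpmm} for the data $(G,F_t^*,tA,t^{-1}V)$ and the same $\tau,\sigma,\omega$.
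\end{lemma}
\begin{proof}
We have $F^*_t(y)-\frac12\norm y^2_{\Gamma_{F^*}}=t^2\big(F^*-\frac12\norm\cdot^2_{\Gamma_{F^*}}\big)(y/t)$. Moreover, $\prox_{\sigma F_t^*}(tz)=t\prox_{\sigma F^*}(z)$ and $(t^{-1}V)^*(ty)=V^*y$.
\end{proof}

The next lemma tells us when some $t$ makes the linear part of~\eqref{eq:H} monotone. We give a direct proof that is valid in any dimension.

\begin{lemma}\label{lem:S}
For $P\ge0$ on $X$ and $Q\ge0$ on $Y$, the following are equivalent.
\begin{enumerate}[(i)]
\item $-\scp{Ax}{y}\scp{Vx}{y}\le\norm x_P^2\norm y_Q^2$ for all $x,y$.
\item There is $t>0$ such that $\scp{(tA-t^{-1}V)x}{y}\le\norm x_P^2+\norm y_Q^2$ for all $x,y$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $u=(x,y)$ consider the quadratic forms $h_t^\pm(u)=\scp{(tA\pm t^{-1}V)x}{y}$. They satisfy
\begin{equation}\label{eq:hpm}
h_t^+(u)^2=h_t^-(u)^2+4\scp{Ax}{y}\scp{Vx}{y}.
\end{equation}
Assume (ii). Applying it to $(\pm sx,y/s)$ and taking the infimum over $s>0$ gives $\abs{h_t^-(u)}\le2\norm x_P\norm y_Q$. Then (i) follows from~\eqref{eq:hpm}.

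Now assume that (i) holds and (ii) fails. Put $\varphi_t(u)=h^-_t(u)-\norm x_P^2-\norm y_Q^2$. Then $U_t=\{u:\varphi_t(u)>0\}$ is nonempty for every $t>0$. On $U_t$ we have $h_t^-(u)>2\norm x_P\norm y_Q$, so $h_t^+$ has no zero in $U_t$, by (i) and~\eqref{eq:hpm}.

We claim that $h_t^+$ has constant sign on $U_t$. Let $u,u'\in U_t$. Replacing $u'$ by $-u'$ changes neither $\varphi_t(u')$ nor $h_t^+(u')$. We may therefore assume that the symmetric bilinear form of $\varphi_t$ is nonnegative at $(u,u')$. The segment from $u$ to $u'$ then lies in $U_t$, and the claim follows by continuity.

This sign is locally constant in $t$. Indeed, a point $u\in U_t$ lies in $U_{t'}$ for all $t'$ near $t$, and $h^+_{t'}(u)$ is continuous in $t'$. Hence the sign is the same for all $t>0$. Since $A\ne0$, there is $u$ with $\scp{Ax}{y}>0$. For large $t$ it satisfies $u\in U_t$ and $h_t^+(u)>0$. Since $V\ne0$, there is $u$ with $\scp{Vx}{y}<0$. For small $t$ it satisfies $u\in U_t$ and $h_t^+(u)<0$. This is a contradiction.
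\end{proof}

For $t>0$ we set
\[
\mu_t:=\tfrac12\norm{tA-t^{-1}V},\qquad L_t:=\min\{t\norm A,\ t^{-1}\norm V\}.
\]
Note that $L_t\le L$ for every $t$.

\begin{corollary}\label{cor:mu}
The formulas~\eqref{eq:mu-formulas} hold. In particular, $\mu=\mu_t$ for some $t>0$.
\end{corollary}
\begin{proof}
Take $P=cI$ and $Q=cI$ with $c\ge0$ in Lemma~\ref{lem:S}. Then (i) says that $\mu\le c$, and (ii) says that $\mu_t\le c$ for some $t$. This proves the first formula.

For unit vectors $a,v\in Y$ we have $-4\scp ay\scp vy=\scp{a-v}{y}^2-\scp{a+v}{y}^2$ and $a-v\perp a+v$. Therefore
\[
\sup_{\norm y\le1}\big(-\scp ay\scp vy\big)=\tfrac12\big(\norm a\norm v-\scp av\big).
\]
By homogeneity this holds for all $a,v$. The choice $a=Ax$, $v=Vx$ gives the second formula.
\end{proof}

\subsection{Technical estimates}

We state the energy estimate for an abstract recursion, since we will apply it in two different ways.

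\begin{lemma}\label{lem:energy}
Let $K,W:\mathcal U\to\mathcal V$ be bounded linear operators between real Hilbert spaces. Let $\alpha,\beta>0$, $\delta\ge0$ and $\rho=(1+2\delta)^{-1}$, and assume
\[
\frac{\omega}{1+\omega}\le\rho\le\omega\le1,\qquad\omega\alpha\beta\norm K^2\le1.
\]
Let $a^i,r^i\in\mathcal U$, $b^i,s^i\in\mathcal V$ and $g_i\ge0$, and put $E_i=\frac1\alpha\norm{a^i}^2+\frac1\beta\norm{b^i}^2$. Suppose that, for all $i\ge1$,
\begin{equation}\label{eq:abstract}
\tfrac1\beta(b^{i+1}-b^i)+s^{i+1}-K\bar a^i=0,\qquad\tfrac1\alpha(a^{i+1}-a^i)+r^{i+1}+W^*b^{i+1}=0,
\end{equation}
and
\begin{equation}\label{eq:D}
\begin{split}
D_{i+1}&:=\scp{r^{i+1}}{a^{i+1}}+\scp{s^{i+1}}{b^{i+1}}-\scp{(K-W)a^{i+1}}{b^{i+1}}\\
&\phantom{:}\ge\delta E_{i+1}+(1+\omega)g_{i+1}-\omega g_i.
\end{split}
\end{equation}
Then the following statements hold.
\begin{enumerate}[(i)]
\item $E_i\le C\rho^i\big(\norm{a^0}^2+E_1+g_1\big)$ for $i\ge1$, where $C$ depends only on $\alpha,\beta,\omega,\rho$.
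\item If $\delta=0$ (so that $\omega=1$) and $\alpha\beta\norm K^2<1$, then $a^{i+1}-a^i\to0$, $b^{i+1}-b^i\to0$, and $E_i$ converges.
\end{enumerate}
\end{lemma}
\begin{proof}
For $i\ge1$ define $d^i=a^i-a^{i-1}$ and
\[
R_i=\frac{\norm{d^i}^2}\alpha+2\scp{Kd^i}{b^i},\qquad
\Phi_i=\frac{\norm{a^i}^2}{\rho\alpha}+\frac{\norm{b^i}^2}{\omega\beta}+R_i+2(1+\omega)g_i.
\]
The bound on $\norm K$ gives
\begin{equation}\label{eq:Phi-lower}
\Phi_i\ge\frac{\norm{a^i}^2}{\rho\alpha}+\Big(\frac{\norm{b^i}}{\sqrt{\omega\beta}}-\frac{\norm{d^i}}{\sqrt\alpha}\Big)^2\ge0.
\end{equation}
We test the two equations in~\eqref{eq:abstract} with $2b^{i+1}$ and $2a^{i+1}$, respectively, and add them. Since $\bar a^i=a^{i+1}-d^{i+1}+\omega d^i$, the result is
\begin{equation}\label{eq:identity}
E_{i+1}+R_{i+1}+2D_{i+1}+\tfrac1\beta\norm{b^{i+1}-b^i}^2=E_i+2\omega\scp{Kd^i}{b^{i+1}}.
\end{equation}

(i) Young's inequality and $\alpha\norm K^2\le1/(\omega\beta)$ yield
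\begin{align*}
2\omega\scp{Kd^i}{b^{i+1}}-\rho R_i
&=2\scp{Kd^i}{\omega b^{i+1}-\rho b^i}-\frac\rho\alpha\norm{d^i}^2\\
&\le\frac1{\beta\omega\rho}\norm{\omega b^{i+1}-\rho b^i}^2\\
&=\frac1\beta\Big[\norm{b^{i+1}-b^i}^2+\Big(\frac\omega\rho-1\Big)\norm{b^{i+1}}^2+\Big(\frac\rho\omega-1\Big)\norm{b^i}^2\Big].
\end{align*}
We insert this and~\eqref{eq:D} into~\eqref{eq:identity} and use $1+2\delta=1/\rho$ to obtain
\[
\frac{\norm{a^{i+1}}^2}{\rho\alpha}+\Big(1+\frac{1-\omega}\rho\Big)\frac{\norm{b^{i+1}}^2}\beta+R_{i+1}+2(1+\omega)g_{i+1}
\le\frac{\norm{a^i}^2}\alpha+\frac{\rho\norm{b^i}^2}{\omega\beta}+\rho R_i+2\omega g_i.
\]
Because $\rho\le\omega\le1$, we have $1+\frac{1-\omega}\rho\ge\frac1\omega$, so the left side is at least $\Phi_{i+1}$. Because $\omega\le\rho(1+\omega)$, the right side is at most $\rho\Phi_i$. Hence $\Phi_i\le\rho^{i-1}\Phi_1$.

By~\eqref{eq:Phi-lower} we get $\norm{a^i}^2\le\alpha\rho^i\Phi_1$ for $i\ge1$. For $i\ge2$ this bounds $\norm{d^i}^2$ by a constant multiple of $\rho^i\Phi_1$. A second use of~\eqref{eq:Phi-lower} does the same for $\norm{b^i}^2$. Finally, $\Phi_1$ is at most a constant multiple of $\norm{a^0}^2+E_1+g_1$.

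(ii) Now $\rho=\omega=1$ and $\Phi_i=E_i+R_i+4g_i$. From~\eqref{eq:identity} and~\eqref{eq:D} we get
\begin{align*}
\Phi_i-\Phi_{i+1}&\ge2g_i+\tfrac1\alpha\norm{d^i}^2+\tfrac1\beta\norm{b^{i+1}-b^i}^2-2\scp{Kd^i}{b^{i+1}-b^i}\\
&\ge2g_i+\big(1-\sqrt{\alpha\beta}\norm K\big)\big(\tfrac1\alpha\norm{d^i}^2+\tfrac1\beta\norm{b^{i+1}-b^i}^2\big).
\end{align*}
Thus $\Phi_i$ converges, and $g_i$, $d^i$ and $b^{i+1}-b^i$ tend to zero. By (i), the sequence $(b^i)$ is bounded. Hence $R_i\to0$, and $E_i$ converges.
\end{proof}

The monotonicity assumption under which we apply this lemma reads
\begin{equation}\label{eq:cond}
\norm x^2_{\Gamma_G}+\norm y^2_{\Gamma_{F^*}}-\scp{(tA-t^{-1}V)x}{y}\ge\delta\Big(\frac{\norm x^2}\tau+\frac{\norm y^2}\sigma\Big)\qquad\text{for all }x,y.
\end{equation}
The key observation is that the iteration fits the lemma both with $\norm K=\norm A$ and with $\norm K=\norm V$.

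\begin{lemma}\label{lem:two}
Let $(G,F^*)\in\cC(\Gamma_G,\Gamma_{F^*})$ have a fixed point, let $\omega>0$, and let~\eqref{eq:cond} hold with $t=1$. Then $g_i\ge0$, \eqref{eq:abstract} and~\eqref{eq:D} hold for all $i\ge1$ with each of the following two choices:
\[
\begin{array}{c|ccccccccc}
&K&W&\alpha&\beta&a^i&b^i&r^i&s^i&g_i\\\hline
\mathrm{(I)}&A&V&\tau&\sigma&\xi^i&\eta^{i-1}&p^i&q^{i-1}&0\\
\mathrm{(II)}&-V^*&-A^*&\sigma&\tau&\eta^i&\bar\xi^i&q^i&\bar p^i&\scp{\pi^i}{\xi^i}
\end{array}
\]
\end{lemma}
\begin{proof}
For choice (I), the equations~\eqref{eq:abstract} are~\eqref{eq:err-y} with index $i-1$ and~\eqref{eq:err-x} with index $i$. By~\eqref{eq:mono} and~\eqref{eq:cond},
\[
D_{i+1}\ge\norm{\xi^{i+1}}^2_{\Gamma_G}+\norm{\eta^i}^2_{\Gamma_{F^*}}-\scp{(A-V)\xi^{i+1}}{\eta^i}\ge\delta E_{i+1}.
\]

For choice (II), take $1+\omega$ times~\eqref{eq:err-x} with index $i$ and subtract $\omega$ times~\eqref{eq:err-x} with index $i-1$. This gives
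\[
\tfrac1\tau(\bar\xi^{i+1}-\bar\xi^i)+\bar p^{i+1}+V^*\bar\eta^i=0,
\]
which is the first equation in~\eqref{eq:abstract}. The second one is~\eqref{eq:err-y}. In general, $\bar p^{i+1}$ does not come from a subgradient at $\bar x^{i+1}$. However, expanding both sides shows that
\[
\scp{\bar\pi^{i+1}}{\bar\xi^{i+1}}=(1+\omega)g_{i+1}-\omega g_i+\omega(1+\omega)\scp{\pi^{i+1}-\pi^i}{\xi^{i+1}-\xi^i}.
\]
The numbers $g_i$ and the last term are nonnegative by~\eqref{eq:mono}. Since $\bar p^{i+1}=\bar\pi^{i+1}+\Gamma_G\bar\xi^{i+1}$ and $K-W=(A-V)^*$, we obtain
\[
D_{i+1}\ge\norm{\bar\xi^{i+1}}^2_{\Gamma_G}+\norm{\eta^{i+1}}^2_{\Gamma_{F^*}}-\scp{(A-V)\bar\xi^{i+1}}{\eta^{i+1}}+(1+\omega)g_{i+1}-\omega g_i.
\]
Now~\eqref{eq:D} follows from~\eqref{eq:cond}.
\end{proof}

\section{Convergence rates}\label{sec:rates}

We begin with a general result that contains the scaling parameter $t$. Afterwards we eliminate $t$ and derive explicit parameter choices.

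\begin{theorem}\label{thm:general}
Let $(G,F^*)\in\cC(\Gamma_G,\Gamma_{F^*})$, and let~\eqref{eq:cond} hold for some $t>0$ and $\delta\ge0$. Put $\rho=(1+2\delta)^{-1}$.
\begin{enumerate}[(i)]
\item If $\delta>0$, there is exactly one fixed point $\hat u$. If moreover $\frac\omega{1+\omega}\le\rho\le\omega\le1$ and $\omega\tau\sigma L_t^2\le1$, then
\[
\norm{u^N-\hat u}^2\le C\rho^N\norm{u^0-\hat u}^2,
\]
where $C$ is independent of $G$, $F^*$, $u^0$ and $N$.
\item If $\delta=0$, $\omega=1$, $\tau\sigma L_t^2<1$ and a fixed point exists, then $u^N$ converges weakly to a fixed point.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:rescale} we may assume $t=1$. The left side of~\eqref{eq:cond} is then the quadratic form of the linear operator in~\eqref{eq:H}. By (F1), $H$ is maximally monotone, and it is strongly monotone if $\delta>0$. In Lemma~\ref{lem:two} we use choice (I) if $\norm A\le\norm V$ and choice (II) otherwise. In both cases $\alpha\beta\norm K^2=\tau\sigma L_1^2$.

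(i) Existence and uniqueness follow from (F2). Proximal maps are nonexpansive, so $\norm{\xi^1}$, $\norm{\eta^1}$ and $\norm{p^1}$ are bounded by constant multiples of $\norm{u^0-\hat u}$. Also $g_1\le\scp{p^1}{\xi^1}$. Lemma~\ref{lem:energy}(i) therefore gives $E_i\le C\rho^i\norm{u^0-\hat u}^2$. For choice (I) this proves the claim. For choice (II) it proves the claimed bound for $\eta^i$ and $\bar\xi^i$. The bound passes to $\xi^i$ by summing a geometric series, because
\[
\xi^i=\frac1{1+\omega}\bar\xi^i+\frac\omega{1+\omega}\xi^{i-1}\qquad\text{and}\qquad\frac\omega{1+\omega}\le\rho<\sqrt\rho.
\]

(ii) Let $\hat u$ be any fixed point. Lemma~\ref{lem:energy}(ii) implies $u^{i+1}-u^i\to0$. For choice (I) this is immediate, and for choice (II) we also use
\[
\xi^{i+1}-\xi^i=\tfrac12(\xi^i-\xi^{i-1})+\tfrac12(\bar\xi^{i+1}-\bar\xi^i).
\]
In both cases the iterates are bounded, and $\frac1\tau\norm{\xi^i}^2+\frac1\sigma\norm{\eta^i}^2$ differs from $E_i$ by a null sequence. Hence this quantity converges. Furthermore,
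\[
H(u^{i+1})\ni\begin{pmatrix}\frac1\tau(x^i-x^{i+1})+V^*(y^{i+1}-y^i)\\[2pt]\frac1\sigma(y^i-y^{i+1})+A(x^{i+1}-x^i)\end{pmatrix}\to0.
\]
By (F3), all weak sequential cluster points are fixed points. We conclude with (F4), applied in the equivalent Hilbert norm $(\frac1\tau\norm x^2+\frac1\sigma\norm y^2)^{1/2}$.
\end{proof}

For scalar moduli we obtain the following theorem. Its case $\omega=1$ is Theorem~\ref{thm:main}(a).

\begin{theorem}\label{thm:linear}
Let $(G,F^*)\in\cC(\gamma_G,\gamma_{F^*})$ with $\gamma>\mu$. Then there is exactly one fixed point $\hat u$. Let $\tau,\sigma>0$, define $\nu$ by~\eqref{eq:nu}, and assume
\[
\frac1{1+2\nu}\le\omega\le1,\qquad\omega\tau\sigma L^2\le1.
\]
Then, with $C$ independent of $G$, $F^*$, $u^0$ and $N$,
\[
\norm{u^N-\hat u}^2\le C\rho^N\norm{u^0-\hat u}^2,\qquad\rho=\max\Big\{\frac1{1+2\nu},\frac\omega{1+\omega}\Big\}.
\]
For each $t>0$, the same statement holds with $(\mu,L)$ replaced by $(\mu_t,L_t)$ throughout.
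\end{theorem}
\begin{proof}
Since $\mu=\mu_t$ for some $t$ and $L_t\le L$, it suffices to prove the last assertion. The number $\nu$ is the smaller eigenvalue of
\begin{equation}\label{eq:matrix}
B(m)=\begin{pmatrix}\tau\gamma_G&-m\\-m&\sigma\gamma_{F^*}\end{pmatrix}
\end{equation}
at $m=\sqrt{\tau\sigma}\mu_t$. It is positive because $\gamma>\mu_t$. The left side of~\eqref{eq:cond} is at least the quadratic form of this matrix at $(\norm x/\sqrt\tau,\norm y/\sqrt\sigma)$. Thus~\eqref{eq:cond} holds for every $\delta\in(0,\nu]$. Apply Theorem~\ref{thm:general}(i) with $\delta=\min\{\nu,\frac1{2\omega}\}$.
\end{proof}

This contains~\cite[Theorem~3.2]{LS} and improves its rate even for the parameters chosen there. These parameters satisfy $\tau\sigma\norm V^2<1$, $\sigma\gamma_{F^*}\le\tau\gamma_G$ and $\omega=(1+\sigma\gamma_{F^*})^{-1}$, and the rate in~\cite{LS} is $\omega$. Condition~\eqref{eq:LS} implies $\mu_1<\gamma/2$. Since $B(\sqrt{\tau\sigma}\mu_1)\ge(1-\mu_1/\gamma)B(0)$, the choice $t=1$ gives $2\nu>\sigma\gamma_{F^*}$, and hence $\rho<\omega$.

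Balancing the two stepsizes leads to a simple parameter choice.

\begin{corollary}\label{cor:tuned}
Let $(G,F^*)\in\cC(\gamma_G,\gamma_{F^*})$ with $\gamma>\mu$, and put
\begin{equation}\label{eq:rhostar}
\kappa=\frac{\gamma-\mu}L,\qquad\rho_*=\big(\sqrt{1+\kappa^2}-\kappa\big)^2.
\end{equation}
For the parameters
\[
\omega=\rho_*,\qquad\tau=\frac1L\sqrt{\frac{\gamma_{F^*}}{\rho_*\gamma_G}},\qquad\sigma=\frac{\gamma_G}{\gamma_{F^*}}\tau
\]
we have $\norm{u^N-\hat u}^2\le C\rho_*^N\norm{u^0-\hat u}^2$. Again, $(\mu,L)$ may be replaced by $(\mu_t,L_t)$ throughout.
\end{corollary}
\begin{proof}
Here $\omega\tau\sigma L^2=1$ and $\nu=\kappa/\sqrt{\rho_*}$. Hence $1+2\nu=1+2\kappa(\sqrt{1+\kappa^2}+\kappa)=1/\rho_*$, and Theorem~\ref{thm:linear} applies with $\rho=\omega$.
\end{proof}

We turn to functions that need not be strongly convex. In~\cite{LS} this case lies outside the reach of the analysis, and divergence is shown by example. The next theorem decides it for all operators $A,V$ and all moduli. For scalar moduli, condition~\eqref{eq:exact} reads $\gamma\ge\mu$, so parts (b) and (c) of Theorem~\ref{thm:main} follow.

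\begin{theorem}\label{thm:exact}
Let $\Gamma_G\ge0$ and $\Gamma_{F^*}\ge0$, and consider the condition
\begin{equation}\label{eq:exact}
-\scp{Ax}{y}\scp{Vx}{y}\le\norm x^2_{\Gamma_G}\norm y^2_{\Gamma_{F^*}}\qquad\text{for all }x,y.
\end{equation}
\begin{enumerate}[(i)]
\item If~\eqref{eq:exact} holds, $\omega=1$ and $\tau\sigma\norm A\norm V<1$, then the iterates converge weakly to a fixed point for each problem in $\cC(\Gamma_G,\Gamma_{F^*})$ that has one.
\item If~\eqref{eq:exact} fails, then $\cC(\Gamma_G,\Gamma_{F^*})$ contains a problem with a unique fixed point such that, for all $\tau,\sigma>0$ and $\omega\in\RR$, some sequence of iterates grows geometrically. It also contains a problem without a fixed point.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) By Lemma~\ref{lem:S}, condition~\eqref{eq:cond} holds with $\delta=0$ and some $t>0$. Since $L_t\le L$, Theorem~\ref{thm:general}(ii) applies.

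(ii) For unit vectors $e\in X$ and $f\in Y$ put
\[
\ell_A=\scp{Ae}{f},\qquad\ell_V=-\scp{Ve}{f},\qquad c_G=\norm e^2_{\Gamma_G},\qquad c_F=\norm f^2_{\Gamma_{F^*}},
\]
and consider the problem
\begin{equation}\label{eq:line}
G=\tfrac12\norm\cdot^2_{\Gamma_G}+I_{\RR e},\qquad F^*=\tfrac12\norm\cdot^2_{\Gamma_{F^*}}+I_{\RR f}.
\end{equation}
For $x^i=\xi_ie$ and $y^i=\eta_if$ the iteration becomes
\[
(1+\tau c_G)\xi_{i+1}=\xi_i+\tau\ell_V\eta_i,\qquad(1+\sigma c_F)\eta_{i+1}=\eta_i+\sigma\ell_A\big((1+\omega)\xi_{i+1}-\omega\xi_i\big).
\]
Given $z\in\RR$, it has a solution $u^i=z^iu^0$ with $u^0\ne0$ if and only if $z$ is a root of
\begin{equation}\label{eq:chi}
\chi(z)=\big((1+\tau c_G)z-1\big)\big((1+\sigma c_F)z-1\big)-\tau\sigma\ell_A\ell_V\big((1+\omega)z-\omega\big).
\end{equation}
As~\eqref{eq:exact} fails, we can choose $e,f$ with $\ell_A\ell_V>c_Gc_F$. Then $\chi(1)=\tau\sigma(c_Gc_F-\ell_A\ell_V)<0$. Hence $0$ is the only fixed point, and $\chi$ has a root $z>1$ for all $\tau,\sigma,\omega$.

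For the second problem, replace $f$ by $-f$ if necessary, so that $\ell_A,\ell_V>0$. In~\eqref{eq:line}, replace the two lines by the half-lines $[1,\infty)e$ and $[1,\infty)f$. Suppose that $(\xi e,\eta f)$ is a fixed point. Then $\xi,\eta\ge1$, $-\eta V^*f\in\partial G(\xi e)$ and $\xi Ae\in\partial F^*(\eta f)$. Comparing these subgradients with the directional derivatives along $e$ and $f$ gives $\ell_V\eta\le c_G\xi$ and $\ell_A\xi\le c_F\eta$. The product of the two inequalities contradicts $\ell_A\ell_V>c_Gc_F$.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Convex quadratic problems}

Three families of explicitly solvable problems show that the rates and the stepsizes leave little room for improvement. The first shows that, for each pair with $\mu>0$, the reciprocal of the worst-case rate in Theorem~\ref{thm:main}(a) is $1+2\nu+\bigO(\nu^2)$.

\begin{theorem}\label{thm:rate-sharp}
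Let $\gamma>\mu>0$, $\omega=1$, $\tau\sigma\norm A\norm V\le1$ and $\nu<\frac14$. Then there are a problem in $\cC(\gamma_G,\gamma_{F^*})$ and a point $u^0\ne\hat u$ such that
\[
\norm{u^N-\hat u}^2\ge(1+\nu+4\nu^2)^{-2N}\norm{u^0-\hat u}^2\qquad\text{for all }N.
\]
\end{theorem}
\begin{proof}
Let $\lambda(m)$ be the smaller eigenvalue of the matrix~\eqref{eq:matrix}. It is $1$-Lipschitz in $m$. For $m_0=\sqrt{\tau\sigma}\mu\le1$ we have $\lambda(m_0)=\nu$, and $\lambda>0$ on $[0,m_0]$. The number $s_1=\nu+4\nu^2$ satisfies $s_1<2\nu<1$, and hence $\nu+s_1^2<s_1$.

By~\eqref{eq:mu} we can choose $e,f$ in~\eqref{eq:line} with $\ell_A\ell_V>0$ such that $m=\sqrt{\tau\sigma\ell_A\ell_V}$ satisfies $0\le m_0-m\le s_1-\nu-s_1^2$. Then
\[
\lambda\Big(m\sqrt{1-s_1^2}\Big)\le\nu+(m_0-m)+s_1^2\le s_1.
\]
The intermediate value theorem gives $s\in(0,s_1]$ with $\lambda(m\sqrt{1-s^2})=s$. For the polynomial~\eqref{eq:chi} this means
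\[
(1+s)^2\chi\big(\tfrac1{1+s}\big)=(\tau\gamma_G-s)(\sigma\gamma_{F^*}-s)-m^2(1-s^2)=0.
\]
So $u^N=(1+s)^{-N}u^0$ for some $u^0\ne0=\hat u$.
\end{proof}

In particular, no linear rate holds uniformly over the class in Theorem~\ref{thm:main}(b) if $\mu>0$. Indeed, that class contains all classes with larger moduli, and for these $\nu$ can be arbitrarily small.

The second family concerns the stepsize rule.

\begin{theorem}\label{thm:step-sharp}
For every $c>1$ there are $A,V\in\RR^{2\times2}$, a number $\gamma>\frac12\norm{A-V}\ge\mu$ and stepsizes with $\tau\sigma\norm A\norm V=c$ such that~\eqref{eq:cpmm} with $\omega=1$ and $G=F^*=\frac\gamma2\norm\cdot^2$ has an unbounded sequence of iterates.
\end{theorem}
\begin{proof}
We identify $\RR^2$ with $\mathbb C$ and take $\tau=\sigma=1$. For $\gamma>1$ and $\epsilon>0$ put
\[
w=1+\mathrm i\epsilon,\qquad z=\frac{1+w^2}2,\qquad\zeta=\frac{\gamma+1}2\,w+\frac{\gamma-1}{2w}.
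\]
Let $A$ be multiplication by $\zeta$, and let $V^*$ be multiplication by $-\zeta$. Taking the adjoint corresponds to complex conjugation, so
\[
\tfrac12\norm{A-V}=\operatorname{Re}\zeta=\frac{\gamma+1}2+\frac{\gamma-1}{2(1+\epsilon^2)}<\gamma.
\]
The iteration reads
\[
(1+\gamma)x^{n+1}=x^n+\zeta y^n,\qquad(1+\gamma)y^{n+1}=y^n+\zeta(2x^{n+1}-x^n).
\]
Since $(1+\gamma)z-1=\zeta w$ and $2z-1=w^2$, it is solved by $(x^n,y^n)=z^n(1,w)$. This sequence is unbounded because $\abs z^2=1+\epsilon^4/4$.

Finally, $\norm A\norm V=\abs\zeta^2$ is continuous in $(\gamma,\epsilon)\in(1,\infty)\times(0,\infty)$ and tends to $\gamma^2$ as $\epsilon\to0$. It therefore takes every value $c>1$.
\end{proof}

The third family compares the iteration with other algorithms. A \emph{span method} starts from the zero vectors of $X$ and $Y$. It may form linear combinations of the vectors it has computed in either space, and it may apply $A$, $V^*$, $\prox_{\tau G}$ and $\prox_{\sigma F^*}$ to them, with arbitrary and varying stepsizes. We adapt the classical construction of lower bounds in $\ell^2$; see~\cite{Nesterov}, and~\cite{ZHZ} for saddle point problems.

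\begin{theorem}\label{thm:lower}
Let numbers $\gamma_G,\gamma_{F^*},L>0$ and $\mu\in[0,L]$ with $\mu<\gamma$ be given, and define $\rho_*$ by~\eqref{eq:rhostar}. On $X=Y=\ell^2$ there are operators with $\norm A=\norm V=L$ and $\mu(A,V)=\mu$, and a quadratic problem in $\cC(\gamma_G,\gamma_{F^*})$ with $\hat x\neq0$, with the following property. Every $x$ computed by a span method with at most $N$ applications of $V^*$ satisfies
\[
\norm{x-\hat x}^2\ge\rho_*^{2N+2}\norm{\hat x}^2.
\]
\end{theorem}
\begin{proof}
Let $e_0,e_1,\dots$ be the standard basis and $S$ the right shift. Put
\[
\alpha=\frac{L+\mu}2,\qquad\beta=\frac{L-\mu}2,\qquad A=\alpha I-\beta S^*,\qquad V=\beta I-\alpha S^*.
\]
For $\abs r<1$ the vector $k_r=(r^n)_{n\ge0}$ satisfies $S^*k_r=rk_r$. Both $\norm A$ and $\norm V$ are at most $L$, and letting $r\to-1$ shows that they equal $L$. From $A-V=\mu(I+S^*)$ we get $\mu(A,V)\le\mu$. Taking $x=y=k_r/\norm{k_r}$ in~\eqref{eq:mu} and letting $r\to1$ gives equality.

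Since $\alpha>0$ and $\alpha-\beta<\gamma$, there is $\theta\in(0,1)$ with $\alpha-\beta\theta=\gamma\sqrt\theta$. Using $Sk_\theta=(k_\theta-e_0)/\theta$ we find
\[
V^*Ak_\theta=-\gamma^2k_\theta+\frac{\alpha\gamma}{\sqrt\theta}\,e_0.
\]
Hence $(\hat x,\hat y)=(k_\theta,Ak_\theta/\gamma_{F^*})$ is the fixed point for
\[
G(x)=\frac{\gamma_G}2\norm x^2-\frac{\alpha\gamma}{\gamma_{F^*}\sqrt\theta}\scp{e_0}{x},\qquad F^*(y)=\frac{\gamma_{F^*}}2\norm y^2.
\]
The space $X_n=\operatorname{span}\{e_0,\dots,e_n\}$ is invariant under $A$ and under all proximal maps of $G$ and $F^*$, while $V^*X_n\subset X_{n+1}$. Therefore $x\in X_N$, and $\norm{x-\hat x}^2\ge\theta^{2N+2}\norm{\hat x}^2$.

It remains to show that $\theta\ge\rho_*$. We have
\[
2\gamma\sqrt\theta=L(1-\theta)+\mu(1+\theta)\ge L(1-\theta)+2\mu\sqrt\theta.
\]
This gives $\theta^{-1/2}-\theta^{1/2}\le2\kappa=\rho_*^{-1/2}-\rho_*^{1/2}$, and the left side is decreasing in $\theta$.
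\end{proof}

Thus, as the tolerance tends to zero, every span method needs in the worst case at least half as many backprojections as~\eqref{eq:cpmm} with the parameters of Corollary~\ref{cor:tuned}.

\subsection{Computerized tomography}

Let $R$ be a discrete Radon transform, $\tilde R^*$ an unmatched backprojection and $\nabla$ the discrete gradient. For a sinogram $z$ and weights $\lambda_0,\lambda_1,\lambda_2>0$, consider the total variation model of~\cite[Section~4.2]{LS},
\[
\min_x\ \frac{\lambda_0}2\norm{Rx-z}^2+\lambda_1\norm{\abs{\nabla x}}_1+\frac{\lambda_2}2\norm x^2.
\]
It has the form~\eqref{eq:saddle} with $Ax=(Rx,\nabla x)$, $G=\frac{\lambda_2}2\norm\cdot^2$ and
\[
F^*(y_1,y_2)=\frac1{2\lambda_0}\norm{y_1}^2+\scp{y_1}{z}+I_{\{\norm{\abs\cdot}_\infty\le\lambda_1\}}(y_2).
\]
The mismatched operator is $Vx=(\tilde Rx,\nabla x)$. Since $F^*$ is not strongly convex, Lorenz and Schneppe add the smoothing term $\frac\epsilon2\norm{y_2}^2$. Their condition~\eqref{eq:LS} then reads $2\norm{R-\tilde R}^2<\lambda_2\min\{\epsilon,1/\lambda_0\}$, so the admissible mismatch tends to zero with $\epsilon$. Operator-valued moduli make the smoothing unnecessary.

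\begin{corollary}
If $\lambda_0\norm{R-\tilde R}^2<4\lambda_2$, then~\eqref{eq:cpmm} has a fixed point for the unsmoothed model, and its component $\hat x$ is unique. The iterates converge to a fixed point if $\omega=1$ and $\tau\sigma\min\{\norm A,\norm V\}^2<1$.
\end{corollary}
\begin{proof}
Take $\Gamma_G=\lambda_2I$, $\Gamma_{F^*}=\operatorname{diag}(\lambda_0^{-1}I,0)$ and $t=1$. The left side of~\eqref{eq:cond} is
\[
\lambda_2\norm x^2+\lambda_0^{-1}\norm{y_1}^2-\scp{(R-\tilde R)x}{y_1}\ge c\big(\norm x^2+\norm{y_1}^2\big)
\]
for some $c>0$. So $H$ is maximally monotone, and for $h\in H(u)$, $h'\in H(u')$ we have
\[
\norm{h-h'}\norm{u-u'}\ge c\big(\norm{x-x'}^2+\norm{y_1-y_1'}^2\big).
\]
This shows that $\hat x$ is unique. The component $y_2$ is bounded on the domain of $H$. Keeping $u'$ and $h'$ fixed, we therefore see that the hypothesis of (F2) holds, so a fixed point exists. Theorem~\ref{thm:general}(ii) gives weak convergence, which is norm convergence in finite dimensions.
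\end{proof}

\section{Conclusion}\label{sec:conclusion}

Whether the Chambolle--Pock method tolerates a mismatched adjoint on a class of strongly convex problems is decided by the single number $\mu(A,V)$. Above this threshold a fixed point exists, and the classical stepsize rule gives linear convergence once $\norm A^2$ is replaced by $\norm A\norm V$. The mismatch enters the tuned rate by lowering $\sqrt{\gamma_G\gamma_{F^*}}$ to $\sqrt{\gamma_G\gamma_{F^*}}-\mu$. Below the threshold no choice of constant parameters works.

Two questions remain open. The stepsize constant $1$ is sharp over all pairs $(A,V)$, but particular pairs, such as $V=A$, admit larger steps, and we have not determined the best constant for each pair. We also do not know whether some other span method closes the factor two between Corollary~\ref{cor:tuned} and Theorem~\ref{thm:lower} in the presence of mismatch.

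\begin{thebibliography}{99}

\bibitem{BUG} S.~Banert, M.~Upadhyaya, P.~Giselsson. The Chambolle--Pock method converges weakly with $\theta>1/2$ and $\tau\sigma\|L\|^2<4/(1+2\theta)$. arXiv:2309.03998.

\bibitem{BC} H.~H.~Bauschke, P.~L.~Combettes. \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}. 2nd edition, Springer, 2017.

\bibitem{CP} A.~Chambolle, T.~Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. \emph{J. Math. Imaging Vis.} 40 (2011), 120--145.

\bibitem{CCPS} E.~Chouzenoux, A.~Contreras, J.-C.~Pesquet, M.~Savanier. Convergence results for primal-dual algorithms in the presence of adjoint mismatch. \emph{SIAM J. Imaging Sci.} 16 (2023), 1--34.

\bibitem{CPR} E.~Chouzenoux, J.-C.~Pesquet, F.~Rold\'an. Solution of mismatched monotone+Lipschitz inclusion problems. arXiv:2310.06402.

\bibitem{DHHR} Y.~Dong, P.~C.~Hansen, M.~E.~Hochstenbach, N.~A.~B.~Riis. Fixing nonconvergence of algebraic iterative reconstruction with an unmatched backprojector. \emph{SIAM J. Sci. Comput.} 41 (2019), A1822--A1839.

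\bibitem{Doyle} J.~Doyle. Analysis of feedback systems with structured uncertainties. \emph{IEE Proc. D} 129 (1982), 242--250.

\bibitem{ELP} B.~Evens, P.~Latafat, P.~Patrinos. Convergence of the Chambolle--Pock algorithm in the absence of monotonicity. arXiv:2312.06540.

\bibitem{LRP} L.~Lessard, B.~Recht, A.~Packard. Analysis and design of optimization algorithms via integral quadratic constraints. \emph{SIAM J. Optim.} 26 (2016), 57--95.

\bibitem{LS} D.~A.~Lorenz, F.~Schneppe. Chambolle--Pock's primal-dual method with mismatched adjoint. \emph{Appl. Math. Optim.} 87 (2023), article 22. arXiv:2201.04928.

\bibitem{NS} E.~Naldi, F.~Schneppe. The influence of an adjoint mismatch on the primal-dual Douglas--Rachford method. arXiv:2503.24141.

\bibitem{Nesterov} Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

\bibitem{PR} J.-C.~Pesquet, F.~Rold\'an. Nonlinear forward-backward algorithm for solving non-monotone+Lipschitz inclusions with applications to adjoint mismatch problems. arXiv:2608.22687.

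\bibitem{PT} I.~P\'olik, T.~Terlaky. A survey of the S-lemma. \emph{SIAM Rev.} 49 (2007), 371--418.

\bibitem{Rosen} J.~B.~Rosen. Existence and uniqueness of equilibrium points for concave $n$-person games. \emph{Econometrica} 33 (1965), 520--534.

\bibitem{VP} T.~Valkonen, T.~Pock. Acceleration of the PDHGM on strongly convex subspaces. arXiv:1511.06566.

\bibitem{YY} M.~Yan, W.~Yin. Self equivalence of the alternating direction method of multipliers. In \emph{Splitting Methods in Communication, Imaging, Science, and Engineering}, Springer, 2016, 165--194.

\bibitem{ZG} G.~L.~Zeng, G.~T.~Gullberg. Unmatched projector/backprojector pairs in an iterative reconstruction algorithm. \emph{IEEE Trans. Med. Imaging} 19 (2000), 548--555.

\bibitem{ZHZ} J.~Zhang, M.~Hong, S.~Zhang. On lower iteration complexity bounds for the convex concave saddle point problems. \emph{Math. Program.} 194 (2022), 901--935.

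\end{thebibliography}

\end{document}
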